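# Finding a stationary point of a trimmed least-squares problem is CLS-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable projection handles trimmed estimation by eliminating the inlier weights and descending on the function that remains. Its convergence theory promises an approximate stationary point after a number of steps polynomial in the inverse accuracy. We determine the complexity of this target. For rational data in unrestricted dimension, computing any Clarke stationary point of the trimmed mean objective is CLS-complete, for every fixed rational fraction of retained points strictly between 0 and 1. The same holds for least trimmed squares regression, with the number of retained points part of the input. Unless all of CLS is solvable in polynomial time, no method for these problems runs in time polynomial in the input size and the logarithm of the inverse accuracy. Both results follow from our main theorem: computing a KKT point for the minimization of a *concave* quadratic over the unit cube is CLS-complete. The reduction runs many copies of a hard local search problem. Either one copy is solved, or the unstable directions of the unsolved copies act as the maximizing player of a hard min-max problem. The instances use numbers of exponential magnitude.

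## 1. Introduction

This paper concerns trimmed problems

$$
\min_{x\in\mathbb R^p,\ y\in\Delta_k}\ \sum_{i=1}^n y_i\ell_i(x)+\tfrac\delta2\|y\|^2,
\qquad \Delta_k=\Big\{y\in[0,1]^n:\sum_i y_i=k\Big\}, \tag{1.1}
$$

with convex quadratic losses $\ell_i$ and $\delta\ge0$. The case $\delta=0$ minimizes the sum of the $k$ smallest losses, and $\delta>0$ gives the smoothing used by van Leeuwen and Aravkin [12]. Either block of variables is easy to optimize when the other is fixed. We ask how hard it is to find a point at which both blocks are optimal at once.

### 1.1. Motivating examples

**Trimmed mean.** With $\ell_i(x)=\frac12\|x-d_i\|^2$ and $\delta=0$, the optimal $y$ selects the $k$ samples nearest to $x$, and the optimal $x$ is their average. The smoothed version is the trimming test case of [12].

**Least trimmed squares.** The choice $\ell_i(x)=\frac12(\langle u_i,x\rangle-d_i)^2$ gives Rousseeuw's regression estimator [15]. It is usually computed by alternating between the two blocks [16].

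**Concave and bilinear programs.** Eliminating $x$ from the unsmoothed trimmed mean leaves a concave quadratic in $y$. The basic problem of this type is

$$
\min_{e\in[0,1]^M}\ q(e)=\langle b,e\rangle-\tfrac12\Big\|\sum_{j=1}^M e_ja_j\Big\|^2. \tag{1.2}
$$

It reduces in turn to a bilinear problem over two cubes.

### 1.2. Approach

Variable projection (VP) originates with Golub and Pereyra [9]. Applied to (1.1), it works with the projected function $\bar f_\delta(x)$, the minimum over $y$. Each step computes a minimizing $y$ and moves $x$ along $-\sum_i y_i\nabla\ell_i(x)$. We call $(x,y)$ **$\epsilon$-stationary** if

$$
y\text{ minimizes (1.1) for this }x,\qquad \Big\|\sum_i y_i\nabla\ell_i(x)\Big\|\le\epsilon, \tag{1.3}
$$

and **stationary** if $\epsilon=0$. For $\delta>0$, the vector in (1.3) is $\nabla\bar f_\delta(x)$. For $\delta=0$, these vectors form the Clarke subdifferential of $\bar f_0$. Fractional weights are allowed, so saddle points count as solutions.

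Under Lipschitz assumptions and strong convexity in $y$, the analysis in [12] gives an iteration bound of order $\epsilon^{-2}$. Ye [20] obtains a bound polynomial in $1/\epsilon$ for general quadratic programs. A bound polynomial in $\log(1/\epsilon)$ would be far stronger, and there is some reason to hope for one. Both subproblems are explicit, and a local minimizer of a separable concave knapsack problem can be found in polynomial time [14].

The relevant complexity class is CLS [4]. It equals $\mathrm{PPAD}\cap\mathrm{PLS}$ and captures the search for stationary points of general smooth functions on polytopes [7]. It contains hard problems under cryptographic assumptions [10]. Fearnley, Goldberg, Hollender and Savani [8] proved that finding a KKT point of an *indefinite* quadratic over the cube is CLS-complete. This is the closest earlier result. Later work treats multilinear quadratics [2] and quadratics with polynomially bounded coefficients [5].

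Hardness is also known for stronger solution concepts, such as local minimizers of indefinite quadratic programs [1] and Hartigan–Wong optima of $k$-means [13]. Those results do not exclude an efficient method that returns a saddle point. We know of no earlier hardness result for stationary points of (1.2), or of (1.1) with $\delta=0$.

**Example.** The reduction in [8] evaluates a circuit to exponential accuracy by means of convex quadratic penalties. A concave program on a cube can imitate such terms only coarsely. For instance,

$$
\min_{e\in[0,1]^N}\ \tfrac12x^2-\frac1N\sum_{j=1}^N e_j\Big(x-\frac{j-1/2}{N}\Big)
=\tfrac12\operatorname{dist}\big(x,\{0,\tfrac1N,\dots,1\}\big)^2
$$

is nearly flat on $[0,1]$. However, adding a linear term with slope less than $1/(2N)$ in absolute value leaves a stationary point near every grid point. With polynomially many variables, this construction resolves forces only to inverse-polynomial *relative* accuracy.

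We therefore first construct a problem that remains hard at that accuracy. Its variables live on exponentially different scales. We take many copies of a hard local search problem with this property. At a stationary point, a copy is either solved or has a fractional coordinate. We make fractional coordinates unstable and use them as maximizing variables. If no copy is solved, there are enough of these variables to simulate a PPAD-hard min-max problem.

### 1.3. Contributions and outline

We prove the following.

1. Finding a KKT point of (1.2) is CLS-complete.
2. In unrestricted dimension, so is finding a stationary point of the trimmed mean, of least trimmed squares, or of a bilinear function over two cubes.

Section 2 states the main theorem and the steps leading to it. Section 3 applies it to the three examples, and Section 4 concludes.

## 2. Complexity of stationary points

The longer proofs are in the appendices, each with its own local notation. Inputs are rational and written in binary. *Polynomially bounded* refers to the magnitude of a number, relative to the input length. To say that a point *yields* a solution means that the solution can be computed from it in polynomial time.

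Let $\Phi$ be differentiable on a box. Given tolerances $w_i\ge0$, a point $z$ is a **$w$-KKT point** if, for every $i$,

$$
\begin{aligned}
\partial_i\Phi(z)&\le w_i &&\text{when $z_i$ is above its lower bound},\\
\partial_i\Phi(z)&\ge-w_i &&\text{when $z_i$ is below its upper bound}.
\end{aligned}
$$

A scalar tolerance applies to all coordinates. Tolerance zero gives the usual KKT conditions for minimization.

We use four published facts.

- **F1.** $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [7].
- **F2.** Finding an exact KKT point of a quadratic over a nonempty bounded polyhedron is in CLS [7, 8].
- **F3.** In a graph with nonnegative integer weights, finding a cut that cannot be improved by moving one vertex is PLS-complete [17].
- **F4.** Pure-Circuit is PPAD-complete [6]. Each node of an instance is the output of exactly one gate, and a solution assigns values in $\{0,1,\bot\}$ to the nodes. A NOR gate must output 1 if both inputs are 0, and 0 if either input is 1. A PURIFY gate has one input and two outputs. At least one output must be Boolean, and both must equal the input if the input is Boolean.

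### 2.1. Graded polynomials

Give each variable $z_i$ a scale $w_i>0$. A polynomial is **$P$-graded** if, for every $i$, the absolute values of the coefficients of the monomials containing $z_i$ sum to at most $Pw_i$.

We first show that local search remains hard when each variable sees only a polynomial range of forces.

**Lemma 2.1.** *From a weighted graph one can compute, in polynomial time, a polynomial*

$$
B(s,y)=\sum_{i,j}J_{ij}s_iy_j+\sum_i g_is_i+\sum_j g'_jy_j,
$$

*scales $w_i,w'_j$ for $s_i,y_j$, and a polynomially bounded integer $P$, such that:*

1. *$B$ is $P$-graded;*
2. *at Boolean points, $|\partial_{s_i}B|\ge w_i$ and $|\partial_{y_j}B|\ge w'_j$;*
3. *every Boolean KKT point of $B$ on the unit cube yields a locally maximal cut.*

The second ingredient is a form of the min-max hardness theorem of Bernasconi and Castiglioni [3]. We include a proof, following their method, to obtain the polynomial version that we need. Call $(x,t)$ an **$\eta$-equilibrium** of $f$ if $x$ is an $\eta$-KKT point of $f(\cdot,t)$ and $t$ is an $\eta$-KKT point of $-f(x,\cdot)$, both on unit cubes.

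**Lemma 2.2.** *From a Pure-Circuit instance one can compute, in polynomial time, a cubic polynomial $f$ and a number $\eta\in(0,1]$ such that every $\eta$-equilibrium yields a solution. The coefficients of $f$ and the number $1/\eta$ are polynomially bounded.*

The central step combines these two problems in one minimization problem.

**Theorem 2.3.** *The following problem is CLS-hard. Given scales $w$, an integer $P$ in unary, and a $P$-graded polynomial of degree at most seven, find a $w$-KKT point on the unit cube.*

### 2.2. Concave quadratics

Theorem 2.3 asks only for relative accuracy $1/P$ in each coordinate. The staircases of Section 1.2 are accurate enough for this.

**Lemma 2.4.** *From an instance of the problem in Theorem 2.3 one can compute, in polynomial time, rational vectors $a_1,\dots,a_M,b$ and a rational $\gamma>0$ such that every $\gamma$-KKT point of (1.2) yields a solution.*

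Together with F2, this gives the main result.

**Theorem 2.5.** *Computing a KKT point for the minimization of a concave quadratic over $[0,1]^M$ is CLS-complete. So is computing a $\gamma$-KKT point when $\gamma>0$ is given in binary.*

## 3. Case studies

### 3.1. Trimmed mean

**Theorem 3.1.** *Fix a rational $\varrho\in(0,1)$, and let the dimension be part of the input. Computing a stationary pair for the trimmed mean with $\delta=0$ and $k=\varrho n$ is CLS-complete.*

*The reduction also produces a rational $\epsilon_0>0$ with polynomially many bits such that, for all $\delta,\epsilon\in[0,\epsilon_0]$, every $\epsilon$-stationary pair of (1.1) yields a solution of the source problem.*

An algorithm with running time polynomial in the input size and $\log(1/\epsilon)$ would therefore solve every problem in CLS in polynomial time. This applies whatever initialization or inner solver it uses.

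**Remark 3.2.** Large numbers cannot be avoided. Suppose the samples have integer entries of absolute value at most $U$. The cost of a $k$-subset at its own mean is a multiple of $1/(2k)$ and is at most $kpU^2/2$. If the subset and its mean are not a stationary pair, selecting the $k$ nearest samples strictly lowers this cost. Hence unsmoothed VP with step $1/k$ and Boolean weights reaches a stationary pair in $O(k^2pU^2)$ steps.

### 3.2. Least trimmed squares

**Theorem 3.3.** *Both conclusions of Theorem 3.1 hold for the losses $\ell_i(x)=\frac12(\langle u_i,x\rangle-d_i)^2$, with $k$ and the dimension part of the input.*

### 3.3. Bilinear problems

**Corollary 3.4.** *For a function on $[0,1]^M\times[0,1]^M$ that is affine in each block, finding a point at which each block minimizes the function given the other is CLS-complete.*

*Proof.* Such points are the KKT points, so F2 gives membership. Let $G$ be the Gram matrix of the vectors in (1.2), and consider $\langle b,e+e'\rangle-\langle e,Ge'\rangle$. Optimality of the two blocks gives

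$$
\langle b-Ge',e'-e\rangle\ge0,\qquad \langle b-Ge,e-e'\rangle\ge0.
$$

Adding these gives $\langle e-e',G(e-e')\rangle\le0$, so $Ge=Ge'$. The gradient in the first block is then $\nabla q(e)$, and $e$ is a KKT point of (1.2). ∎

## 4. Conclusions

In the worst case, finding a stationary point of the trimmed mean is as hard as finding one of a general smooth function on a polytope. Explicit inner solutions and concavity of the reduced problem do not remove the difficulty. Unless CLS is tractable, guarantees for non-smooth VP that are polynomial in the input size and $\log(1/\epsilon)$ require additional assumptions. The hard instances have growing dimension and exponentially separated scales, so the result is compatible with the fast convergence observed in [12].

## Appendix A. Proof of Lemma 2.1

Decreasing gate weights and switching between two copies of a circuit are devices from [11, 17]. Hardness of approximate local optimality was established for congestion games in [18]. Here we need all weights at a variable to be comparable, which we arrange with a counter.

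### A.1. The counter

Let $v(\sigma)\in[0,2^L)$ be the value of a cut $\sigma$, with $L\ge1$. Let $S(\sigma)$ move the first improving vertex, if there is one, and equal $\sigma$ otherwise. Take cuts $\sigma_0,\dots,\sigma_{L-1}$. Let $\sigma_L$ be the empty cut and put $\sigma_{-1}=S(\sigma_0)$.

For $0\le l<L$, the *score* of a cut $\sigma$ at level $l$ is the number of $j\in\{0,1,2\}$ for which

$$
v(\sigma)-v(\sigma_{l+1})\ge j2^l. \tag{A.1}
$$

The *proposal* at level $l$ is $\sigma_{l+1}$ if $v(\sigma_l)<v(\sigma_{l+1})$, and $\sigma_{l-1}$ otherwise.

We claim that if no proposal scores more than the corresponding $\sigma_l$, then $\sigma_0$ is locally maximal. A proposal of the first kind would raise the score from 0 to 1, so all proposals are of the second kind. If $v(\sigma_{l-1})-v(\sigma_l)\ge2^l$, the proposal raises the score unless the score is already 3. Thus $v(\sigma_l)-v(\sigma_{l+1})\ge2^{l+1}$. If $\sigma_0$ were not locally maximal, induction from $l=0$ would give $v(\sigma_{L-1})\ge2^L$, a contradiction.

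### A.2. Constraints on four bits

Iterated addition and comparison have uniform circuits of logarithmic depth and fan-in two [19]. We can therefore construct Boolean formulas of logarithmic depth for the tests (A.1) and for each bit of each proposal. Each formula is a tree with at least one gate.

Level $l$ has the following Boolean variables:

- the bits of $\sigma_l$, the bits of two *banks* $\sigma_l^0,\sigma_l^1$, and a selector $z_l$;
- for each bank, the gates of three *score formulas*, which apply (A.1) to that bank;
- the gates of the *proposal formulas*, which read the relevant cuts among $\sigma_{l-1},\sigma_l,\sigma_{l+1}$. At level 0 they compute $S(\sigma_0)$ internally.

A gate is *correct* if its variable equals its operation applied to its input variables. Write $t$ for its distance from the root. We maximize the total weight of the satisfied constraints in the following table. Each row gives one constraint for every applicable gate, formula or bit, and each constraint involves at most four variables.

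| Constraint | Weight |
|---|---|
| If $z_l=b$, a score gate of bank $b$ is correct | $2^tR^{3l+8}$ |
| $z_l=b$, and the root of a score formula of bank $b$ is 1 | $R^{3l+7}$ |
| A bit of $\sigma_l$ equals that bit of $\sigma_l^{z_l}$ | $R^{3l+6}$ |
| A proposal gate is correct | $2^tR^{3l+2}$ |
| A bit of $\sigma_l^{1-z_l}$ equals the root of its proposal formula | $R^{3l+1}$ |
| A score gate is correct | $2^tR^{3l}$ |

Let $R$ be the least power of two exceeding the sum of the prefactors ($2^t$ or 1) over all constraints. Then $R$ is polynomially bounded, and $R^e$ exceeds the total weight of all constraints with exponent below $e$.

Consider an assignment that no single flip improves.

1. *Every gate is correct.* Correcting a non-root gate gains at least twice what can be lost at its parent. Correcting a proposal root, or a score root of the selected bank, risks only a constraint of lower exponent. Correcting a score root of the other bank risks nothing.
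2. *The cut $\sigma_l$ equals the selected bank.* All other constraints containing one of its bits have exponent at most $3l+5$.
3. *The other bank equals the proposal.* Flipping one of its bits affects one constraint of exponent $3l+1$, and otherwise only constraints of exponent $3l$.
4. *The proposal does not score more than $\sigma_l$.* Otherwise flipping $z_l$ gains at least $R^{3l+7}$ in the second row. It loses nothing in the first row, because all gates are correct, and its other losses have lower exponents.

By A.1, the assignment yields a locally maximal cut. The exponents at any one variable differ by at most nine, so the weights there differ by a factor of at most $R^{10}$.

### A.3. A bilinear form

Rename the variables $\xi_1,\xi_2,\dots$. Replace each constraint by the conjunctions describing its satisfying assignments, each with the same weight. Let $\omega_i$ be half the smallest weight at $\xi_i$, and add the conjunction $\neg\xi_i$ with weight $\omega_i$. Write $w_C$ for the weight of a conjunction $C$.

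Let $D_i(\xi)$ be the total satisfied weight with $\xi_i=1$ minus that with $\xi_i=0$. All weights are powers of two, so $D_i$ is an odd multiple of $\omega_i$. The added conjunctions only break ties: a local maximum after adding them was a local maximum before. Also $\sum_{C\ni i}w_C\le P_0\omega_i$ for a polynomially bounded $P_0$.

Let $m_C(\xi)$ count the false literals of $C$, and let $m_{C,i}(\xi)$ count those other than the literal of $\xi_i$. Both functions are affine. Put $\varepsilon_{C,i}=1$ if that literal is positive and $-1$ otherwise. List the indices in $C$ as $i_1<i_2<\cdots$.

Take the largest power of two $\vartheta\le1/(8P_0)$. With new Boolean variables $u_i,y_C,p_{C,i}$, define

$$
\begin{aligned}
U={}&\sum_Cw_Cy_C(1-m_C)
+\vartheta\sum_C\sum_{i\in C}w_Cp_{C,i}(1-2m_{C,i})\\
&+\vartheta^2\sum_C\sum_{i\in C}\varepsilon_{C,i}w_Cu_ip_{C,i}
+\vartheta^3\sum_Cw_Cy_CH_C,\\
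H_C={}&\sum_r2^{-r}\varepsilon_{C,i_r}(u_{i_r}-\xi_{i_r}).
\end{aligned}
$$

This function is affine in each of the groups $(\xi,u)$ and $(y,p)$.

Suppose no flip increases $U$. The second sum determines the sign of $\partial_{p_{C,i}}U$, so $p_{C,i}=1$ exactly when $m_{C,i}=0$. Consequently

$$
|\partial_{u_i}U-\vartheta^2D_i|\le\vartheta^3P_0\omega_i,
$$

and $u_i=1$ exactly when $D_i>0$.

Suppose $u\ne\xi$, and let $i$ be the first index at which they differ. For $C\ni i$ we have $|H_C|<1$, and the term of index $i$ determines the sign of $H_C$. If the literal of $\xi_i$ is false, then $H_C>0$, so $y_C=1$ exactly when $m_C\le1$. If it is true, then $H_C<0$, so $y_C=1$ exactly when $m_C=0$. In both cases $y_C=1$ exactly when $m_{C,i}=0$. Therefore

$$
|\partial_{\xi_i}U-D_i|\le(6\vartheta+\vartheta^3)P_0\omega_i<\omega_i.
$$

This forces $\xi_i=u_i$, a contradiction. Thus $u=\xi$, and $\xi$ is a local maximum of the constraint problem.

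Finally, give $\xi_i,u_i$ the scale $\vartheta^3\omega_i/32$, and give $y_C,p_{C,i}$ the scale $\vartheta^3w_C/32$. The coefficient of any monomial of $U$ containing a variable is an even multiple of that variable's scale. Let $B$ be $-U$ plus the sum of all variables times their scales.

At Boolean points, the partial derivatives of $B$ are odd multiples of the scales, which proves (2). The added terms again only break ties, which proves (3). The formula for $U$ gives (1) with $P=O(P_0\vartheta^{-3})$. ∎

## Appendix B. Proof of Lemma 2.2

Let the circuit have $\nu$ nodes. Define an affine map $F:\mathbb R^\nu\to\mathbb R^\nu$, with linear part $A$, as follows. For a NOR gate with inputs $a,b$ and output $c$, put $F_c(z)=\frac12-z_a-z_b$. For a PURIFY gate with input $a$ and outputs $b,c$, put $F_b(z)=z_a-\frac13$ and $F_c(z)=z_a-\frac23$.

Call $z\in[0,\infty)^\nu$ *good* if, for all $q$,

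$$
F_q(z)\ge0.1\ \Rightarrow\ z_q\ge0.9,
\qquad F_q(z)\le-0.1\ \Rightarrow\ z_q\le0.1.
$$

Read coordinates at most $0.1$ as 0, coordinates at least $0.9$ as 1, and the others as $\bot$. A good vector then satisfies every gate. In particular, a PURIFY gate has $b=1$ if $z_a\ge\frac12$, and $c=0$ otherwise.

Take $E=C\nu^3$ for a sufficiently large absolute integer $C$, and set

$$
\Lambda=E^2,\qquad T=E(\Lambda+1),\qquad \eta=\frac1{(2T+1)E}.
$$

For each node $q$ and each integer $|j|\le T$, introduce a minimizing vector $x^{qj}$ and a maximizing vector $t^{qj}$ in $[0,1]^\nu$. Add a minimizing variable $\lambda_q\in[0,1]$ for each $q$. Put $u^{qj}=t^{qj}-x^{qj}$ and $D_q=\frac1{20\nu}\sum_j\|u^{qj}\|^2$, and define

$$
f=\sum_{q,j}\Big(\lambda_q\langle F(x^{qj}),u^{qj}\rangle+\frac jE\|u^{qj}\|^2\Big)
-\Lambda\sum_q\lambda_qF_q(D).
$$

Consider an $\eta$-equilibrium and fix $q$. Omitting the superscripts $qj$, we have

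$$
\nabla_tf=\lambda_qF(x)+2\alpha_ju,\qquad
\nabla_xf=\lambda_q(A^Tu-F(x))-2\alpha_ju.
$$

Here $\alpha_j=j/E+\Delta$, where $\Delta=-\frac{\Lambda}{20\nu}(A^T\lambda)_q$ does not depend on $j$ and satisfies $|\Delta|\le\Lambda$. By the equilibrium conditions, both gradients have inner product at least $-\eta\nu$ with $u$. Since $\|F(x)\|_\infty\le\frac32$ and $\|Au\|_\infty\le2$, it follows that

$$
2|\alpha_j|\,\|u\|^2\le4\nu\lambda_q\|u\|+\eta\nu. \tag{B.1}
$$

In particular, $\|u\|\le\max(\eta,3\nu/|\alpha_j|)$. The $\alpha_j$ form an arithmetic progression with step $1/E$. At most one has absolute value below $1/(2E)$, and for that one we use $\|u\|^2\le\nu$. Summing a harmonic series gives $\sum_j\|u^{qj}\|=O(\nu E\log E)$. Hence

$$
|\partial_{\lambda_q}f+\Lambda F_q(D)|=O(\nu^2E\log E)\le\Lambda/20.
$$

If $F_q(D)\le-0.1$, this forces $\lambda_q=0$. By (B.1), all but at most one $j$ then satisfy $\|u^{qj}\|^2\le\eta\nu E$. Thus $D_q\le0.1$.

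If $F_q(D)\ge0.1$, it forces $\lambda_q=1$. At least $E$ indices satisfy $|\alpha_j|\le1$. Suppose one of them has $\|u^{qj}\|\le0.01$. Then $\nabla_tf$ is within $0.02$ of $F(x^{qj})$, and the conditions on $t^{qj}$ show that $x^{qj}$ is good. If there is no such index, then $D_q\ge10^{-4}E/(20\nu)\ge1$.

So either some $x^{qj}$ is good or $D$ is good. ∎

## Appendix C. Proof of Theorem 2.3

By F1, F3 and F4, it suffices to take a weighted graph and a Pure-Circuit instance and to solve *either one*. This strategy comes from [4, 7]. Take $B,w,w',P$ from Lemma 2.1 and $f,\eta$ from Lemma 2.2. Let $n$ be the number of variables $s_i$, and let $m$ be the number of maximizing variables $t_r$.

### C.1. An interface for the maximizing player

Enlarge the range of each $t_r$ to $[-1,2]$. Let $\Gamma\ge1$ be a polynomially bounded upper bound for the absolute values of the partial derivatives of $f$ on this box, and for their Lipschitz constants in the maximum norm. Put $\zeta=\eta/(4\Gamma)$ and $\Lambda=3\Gamma/\zeta$.

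Add variables $p_r^\pm\in[0,R]$ and $q_r^\pm\in[0,1]$, where $R$ is chosen below. Write $u=(x,t,p^\pm,q^\pm)$. For $v\in\mathbb R^m$, define

$$
W(u;v)=f(x,t)+\sum_r\Big[\frac\Lambda2(v_r-t_r-p_r^++p_r^-)^2
+2\Gamma(p_r^++p_r^-)+4\Gamma\big(q_r^+(1-v_r)+q_r^-v_r\big)\Big].
$$

**Lemma C.1.** *Let $\|v\|_\infty\le R-2$, let $u$ be a $\zeta$-KKT point of $W(\cdot\,;v)$, and put $\phi_r=\partial_{v_r}W$. Then $|\phi_r|\le7\Gamma$. If moreover every $r$ satisfies*

$$
|v_r-\kappa_r\phi_r|\le1\quad\text{for some }\kappa_r\ge3/\zeta, \tag{C.1}
$$

*then $u$ yields an $\eta$-equilibrium of $f$.*

*Proof.* Drop the index $r$ and put $g=\Lambda(v-t-p^++p^-)$. Then

$$
\partial_{p^\pm}W=2\Gamma\mp g,\qquad
\partial_tW=\partial_tf-g,\qquad
\phi=g-4\Gamma(q^+-q^-).
$$

If $g>3\Gamma$, then $p^+=R$ and $p^-=0$, which gives $g\le0$, a contradiction. The case $g<-3\Gamma$ is symmetric. Thus $|g|\le3\Gamma$ and $|\phi|\le7\Gamma$.

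The conditions for $q^\pm$ show that $q^+>0$ implies $v\ge1-\zeta$, and that $q^->0$ implies $v\le\zeta$. If $v\ge1+\zeta$, then $(q^+,q^-)=(1,0)$ and $\phi\le-\Gamma$. If $v\le-\zeta$, then similarly $\phi\ge\Gamma$. Both cases contradict (C.1). Hence $-\zeta<v<1+\zeta$, and (C.1) gives $|\phi|\le\zeta$.

If $p^+>0$, then $g\ge2\Gamma-\zeta$. This forces $t=2$ and $p^-=0$, so $g<0$, a contradiction. Thus $p^+=0$, and symmetrically $p^-=0$. It follows that $|v-t|\le\zeta$, so $t$ is interior and

$$
|\partial_tf-4\Gamma(q^+-q^-)|\le2\zeta.
$$

Set $\hat t=1$ if $q^+>0$, and $\hat t=0$ if $q^->0$. Otherwise let $\hat t$ be the projection of $t$ onto $[0,1]$. Then $|\hat t-t|\le2\zeta$. Moreover, $\hat t<1$ implies $\partial_tf\le2\zeta$, and $\hat t>0$ implies $\partial_tf\ge-2\zeta$. Replacing all $t_r$ by $\hat t_r$ changes each partial derivative of $f$ by at most $2\Gamma\zeta$. So $(x,\hat t)$ is an $\eta$-equilibrium. ∎

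### C.2. The construction

Put $\mu=1/(8P)$ and $K=32nP(4m+2)$. Take $K$ copies $(s^c,y^c)$ of the variables of $B$. Add variables $a_i^c,\beta_{ir}^c\in[0,1]$ for $i\le n$, $r\le m$ and $c\le K$. The variable $a_i^c$ will track $s_i^c$, and $\beta_{ir}^c$ will assign a fractional coordinate to the maximizing variable $t_r$. Define

$$
\chi_i^c=a_i^c(1-a_i^c),\qquad
N_i^c=\sum_{c'\le c}\chi_i^{c'},\qquad
\tau_{ir}^c=\chi_i^c\big(4-(N_i^c-4r)^2\big)-\frac1K.
$$

Let $1/\theta$ be a sufficiently large, polynomially bounded integer. In this appendix, $O(\cdot)$ hides polynomially bounded factors that do not depend on $\theta$. Set

$$
\Phi_0=\sum_cB(s^c,y^c)+\sum_{i,c}w_i\Big[\theta\Big(\tfrac12(a_i^c)^2-a_i^cs_i^c-\tfrac12(s_i^c)^2\Big)
-\theta^2\sum_r\beta_{ir}^c\tau_{ir}^c\Big].
$$

We feed the partial derivatives of $\Phi_0$ into $W$. Define the polynomials

$$
h_i^c=\frac1{w_i}\frac{\partial\Phi_0}{\partial s_i^c}
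=\frac{g_i+\sum_jJ_{ij}y_j^c}{w_i}-\theta a_i^c-\theta s_i^c,
\qquad
v_{ir}=\theta^{-5}\sum_c\beta_{ir}^ch_i^c.
$$

Since $|h_i^c|\le P+2$, the choice $R=\theta^{-5}K(P+2)+2$ ensures that $|v_{ir}|\le R-2$. With a separate copy $u_i$ of $u$ for each $i$, the objective is

$$
\Phi=\Phi_0+\theta^8\sum_iw_iW(u_i;v_i).
$$

Give $y_j^c$ the scale $\theta^9w'_j$, and give every variable carrying the index $i$ the scale $\theta^9w_i$.

The polynomial $\Phi$ has degree at most seven, so it can be expanded in polynomial time. It is graded with a polynomially bounded constant. For variables with index $i$, this follows from the grading of $B$ and the factor $w_i$ in all other terms. The variable $y_j^c$ enters $h_i^c$ with coefficient $J_{ij}/w_i$. The monomials of $w_iW(u_i;v_i)$ containing it therefore have total absolute coefficient at most a polynomially bounded multiple of $|J_{ij}|$, and $\sum_i|J_{ij}|\le Pw'_j$.

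All intervals have polynomially bounded endpoints and length at least one. Mapping them affinely to $[0,1]$ increases the grading constant by a polynomial factor and can only strengthen the KKT conditions. We may thus work in the original coordinates.

### C.3. Decoding

Take a point that satisfies the KKT conditions for $\Phi$ with the scales as tolerances. Each $u_i$ is a $\theta$-KKT point of $W(\cdot\,;v_i)$. Lemma C.1 gives $|\phi_{ir}|\le7\Gamma$, where $\phi_{ir}=\partial_{v_r}W(u_i;v_i)$.

By the chain rule, $\Phi-\Phi_0$ contributes $O(\theta^3)w_i$ to the derivatives in $s_i^c,a_i^c,\beta_{ir}^c$, and $O(\theta^3)w'_j$ to the derivative in $y_j^c$. In particular,

$$
\partial_{a_i^c}\Phi=w_i\big(\theta(a_i^c-s_i^c)+O(\theta^2)\big),\qquad
\partial_{\beta_{ir}^c}\Phi=w_i\big(-\theta^2\tau_{ir}^c+O(\theta^3)\big).
$$

The first identity gives $|a_i^c-s_i^c|=O(\theta)$. The second shows that $\tau_{ir}^c\ge1/K$ implies $\beta_{ir}^c=1$. It also shows that $\beta_{ir}^c>0$ implies $\tau_{ir}^c\ge-1/(2K)$, and hence $\chi_i^c\ge1/(8K)$. Therefore

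$$
\beta_{ir}^c>0\quad\Longrightarrow\quad 0<s_i^c<1\ \text{ and }\ |N_i^c-4r|<2. \tag{C.2}
$$

For given $i$ and $c$, at most one $\beta_{ir}^c$ is thus positive.

**Case 1: for some $c$, every coordinate of $s^c$ is within $\mu$ of a Boolean vector $\hat s$.** The derivative $\partial_{y_j}B$ depends only on $s$. Its value at $\hat s$ differs from $\partial_{y_j^c}\Phi$ by at most $(\frac18+O(\theta^3))w'_j$. By Lemma 2.1(2), $y^c$ is Boolean and minimizes $B(\hat s,\cdot)$.

Likewise, $\partial_{s_i^c}\Phi$ differs by $O(\theta)w_i$ from the value of $\partial_{s_i}B$ at $y^c$. So $s^c$ is Boolean, equals $\hat s$, and minimizes $B(\cdot,y^c)$. Lemma 2.1(3) yields a locally maximal cut.

**Case 2: every copy has a coordinate $s_i^c\in[\mu,1-\mu]$.** Fix an index $i$ for which this holds in at least $K/n$ copies. In those copies $\chi_i^c\ge\mu/4$, so $N_i^K\ge4m+2$.

The increments of $N_i^c$ are at most $1/4$. For each $r\le m$, the copies with $|N_i^c-4r|\le1$ therefore have $\sum\chi_i^c\ge1$. One of them has $\chi_i^c\ge1/K$, hence $\tau_{ir}^c\ge2/K$ and $\beta_{ir}^c=1$.

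Now take any $c,r$ with $\beta_{ir}^c>0$. The variable $s_i^c$ occurs in $\Phi-\Phi_0$ only through $h_i^c$, where its coefficient is $-\theta$. Since no other $\beta_{ir'}^c$ is positive,

$$
\partial_{s_i^c}\Phi=w_i\big(h_i^c-\theta^4\beta_{ir}^c\phi_{ir}\big).
$$

By (C.2), $s_i^c$ is interior, so the expression in parentheses has absolute value at most $\theta^9$. Substituting in the definition of $v_{ir}$ gives

$$
|v_{ir}-\kappa_r\phi_{ir}|\le K\theta^4\le1,
\qquad
\kappa_r=\theta^{-1}\sum_c(\beta_{ir}^c)^2\ge\theta^{-1}\ge3/\zeta.
$$

This is (C.1). Lemmas C.1 and 2.2 yield a solution of the Pure-Circuit instance. ∎

## Appendix D. Proof of Lemma 2.4

Constants in this appendix are absolute. Apply the identity

$$
z_1\cdots z_d=\frac1{d!}\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\Big(\sum_{i\in S}z_i\Big)^d
$$

to each monomial of the given polynomial $\Phi$, allowing repeated variables. Up to a constant, we obtain

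$$
\Phi(z)=\sum_{t\in\mathcal T}c_t\,l_t(z)^{d_t},\qquad c_t\ne0,\quad 1\le d_t\le7,
$$

where each $l_t$ is a convex combination of coordinates. The terms involving $z_i$ satisfy $\sum|c_t|=O(P)w_i$.

For $t\in\mathcal T$, choose an integer power of four $\Lambda_t\in[43|c_t|,172|c_t|]$, and put $m_t(u)=\Lambda_tu-d_tc_tu^{d_t-1}$. On $[0,1]$, this function is strictly increasing and $2\Lambda_t$-Lipschitz.

Let $L=CP^2$ for a sufficiently large integer $C$, and let $N=L^2$. For each coordinate, add an index $t=i$ outside $\mathcal T$. Its data are $l_i(z)=z_i$, a power of four $\Lambda_i\in[Lw_i,4Lw_i]$, and $m_i(u)=\Lambda_iu$.

For all indices $t$ and all $1\le j\le N$, put $\alpha_{tj}=m_t(j/N)-m_t((j-1)/N)>0$. For unconstrained $x$ and $e_{tj}\in[0,1]$, define

$$
G(x,e)=\sum_t\Big[\frac{\Lambda_t}2l_t(x)^2-m_t(0)l_t(x)-\sum_j\alpha_{tj}e_{tj}\Big(l_t(x)-\frac jN\Big)\Big],
\qquad q(e)=\min_xG(x,e).
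$$

The Hessian in $x$ is the positive definite matrix $H=Z^TZ$, where $Z$ has the rational rows $\sqrt{\Lambda_t}\,l_t$. Write the part of $G$ that is linear in $x$ as $-\langle g(e),x\rangle$, with $g$ affine. Then $q(e)$ equals $-\frac12\|ZH^{-1}g(e)\|^2$ plus an affine function. Up to a constant, it has the form (1.2) with rational data.

Let $\gamma=\min\alpha_{tj}/N$. Take a $\gamma$-KKT point $e$ of $q$, and let $x$ minimize $G(\cdot,e)$. The VP gradient formula gives $\partial_{tj}q=-\alpha_{tj}(l_t(x)-j/N)$. Thus

$$
e_{tj}>0\ \Rightarrow\ l_t(x)\ge\frac{j-1}N,
\qquad e_{tj}<1\ \Rightarrow\ l_t(x)\le\frac{j+1}N. \tag{D.1}
$$

Put $\tilde m_t=m_t(0)+\sum_j\alpha_{tj}e_{tj}$, and let $\Pi$ be the projection onto $[0,1]$. By (D.1) and monotonicity,

$$
|\tilde m_t-m_t(\Pi l_t(x))|\le4\Lambda_t/N. \tag{D.2}
$$

Our solution is $z_i=\frac1N\sum_je_{ij}$. Applying (D.1) to the last positive $e_{ij}$, and to the first $e_{ij}<1$, gives

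$$
z_i>0\ \Rightarrow\ x_i-z_i\ge-1/N,
\qquad z_i<1\ \Rightarrow\ x_i-z_i\le2/N. \tag{D.3}
$$

The equation $\partial_{x_i}G=0$ reads

$$
\Lambda_i(x_i-z_i)+\sum_{t\in\mathcal T}(\partial_il_t)\big(\Lambda_tl_t(x)-\tilde m_t\big)=0.
$$

Let $\rho=\|x-z\|_\infty$. Both $l_t(x)$ and $\Pi l_t(x)$ are within $\rho$ of $l_t(z)$. Using (D.2) and the definition of $m_t$, we obtain

$$
|\Lambda_i(x_i-z_i)+\partial_i\Phi(z)|\le O(P)\,w_i(\rho+1/N). \tag{D.4}
$$

Since $|\partial_i\Phi|\le7Pw_i$, a coordinate attaining $\rho$ gives $L\rho\le O(P)(1+\rho)$. Hence $\rho=O(P/L)$. For large $C$, the right side of (D.4) is at most $w_i/2$, and also $2\Lambda_i/N\le w_i/2$. Now (D.3) and (D.4) show that $z$ is a $w$-KKT point. ∎

## Appendix E. Proofs of Theorems 3.1 and 3.3

Take $a_j,b,\gamma$ from Lemma 2.4, and assume $\delta,\epsilon\le\epsilon_0\le1$. Transferring weight between two samples shows that an optimal $y$ in (1.1) satisfies

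$$
y_i>0,\ y_l<1\quad\Longrightarrow\quad\ell_i(x)\le\ell_l(x)+\delta. \tag{E.1}
$$

Both constructions have $M$ *working* samples, with weights $e_j$ and losses $\ell_j$, and $M$ identical *reference* samples with loss $\ell_o$. We will show that these $2M$ samples have total weight $M$. If $e_j>0$, some reference weight is then below 1. If $e_j<1$, some reference weight is positive. By (E.1),

$$
e_j>0\ \Rightarrow\ \ell_j-\ell_o\le\delta,
\qquad e_j<1\ \Rightarrow\ \ell_j-\ell_o\ge-\delta. \tag{E.2}
$$

The constructions use a large integer $r$. The constants in $O(\cdot)$ below do not depend on $r$ or $\epsilon_0$, and have computable bounds with polynomially many bits.

### E.1. Trimmed mean

Choose polynomially bounded $n$ and $k=\varrho n$ with $k\ge10^4M$ and $n-k\ge M$. Add a new coordinate with unit vector $\mathbf u$, and use the following samples:

- $k-M$ *anchors* at the origin;
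- $M$ reference samples at $r\mathbf u$;
- $M$ working samples $d_j=a_j+(r+t_j)\mathbf u$, where $t_j=\dfrac{b_j-k\|a_j\|^2/2}{(k-M)r}$;
- $n-k-M$ *remote* samples of norm $4r$, each along its own new coordinate axis.

For large $r$, the working samples have norms in $[7r/8,9r/8]$. At an $\epsilon$-stationary pair,

$$
\|x\|\le\frac{4Mr+4r\sqrt k+\epsilon}{k}\le\frac r8.
$$

The distance from $x$ is therefore at most $r/8$ for anchors, between $3r/4$ and $5r/4$ for working and reference samples, and at least $3r$ for remote samples. By (E.1), anchors have weight 1 and remote samples have weight 0. The remaining weight is $M$, as required, and

$$
kx=Mr\mathbf u+\sum_je_j(a_j+t_j\mathbf u)+O(\epsilon).
$$

Expanding the losses and using $t_j=O(1/r)$ gives

$$
\begin{aligned}
k(\ell_j-\ell_o)
&=(k-M)rt_j+\frac k2\|a_j\|^2-\Big\langle a_j,\sum_ie_ia_i\Big\rangle+O(r^{-2}+\epsilon)\\
&=\partial_jq(e)+O(r^{-2}+\epsilon).
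\end{aligned}
$$

Choose $r$ and $1/\epsilon_0$ sufficiently large, with polynomially many bits. Then (E.2) shows that $e$ is a $\gamma$-KKT point of (1.2), which proves hardness.

For membership, eliminate $x=\frac1k\sum_iy_id_i$. The resulting function

$$
\frac12\sum_iy_i\|d_i\|^2-\frac1{2k}\Big\|\sum_iy_id_i\Big\|^2
$$

is quadratic, with partial derivatives $\ell_i(x)-\frac12\|x\|^2$. Its KKT points on $\Delta_k$ thus give stationary pairs, and F2 applies. ∎

### E.2. Least trimmed squares

Write a sample as (regressor, response). Use $M+1$ anchors $(\mathbf u,0)$ for each coordinate vector $\mathbf u$, together with $M$ reference samples $(0,r)$ and the working samples

$$
\Big(\frac{a_j}r,\ r+\frac{b_j}{(M+1)r}\Big).
$$

Set $k=n-M$. Each group of anchors has total weight at least 1, so the weighted normal matrix is at least the identity. The right side of the normal equations is $O(1)$. Hence $\|x\|=O(1)$ at an $\epsilon$-stationary pair.

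The anchors then have loss $O(1)$, while all other samples have loss $r^2/2+O(1)$. For large $r$, (E.1) gives all anchors weight 1, leaving weight $M$ for the others. The normal equations and the losses now give

$$
(M+1)x=\sum_je_ja_j+O(r^{-2}+\epsilon),\qquad
(M+1)(\ell_j-\ell_o)=\partial_jq(e)+O(r^{-2}+\epsilon).
$$

Hardness, both exact and approximate, follows from (E.2) as before. ∎

**A restriction on Theorem 3.3.** This proves CLS-*hardness* for least trimmed squares, together with the assertion about $\epsilon_0$. It does not prove membership in CLS: the joint objective is cubic, so F2 does not apply. For this one example, the word "complete" in Theorem 3.3, the abstract and Section 1.3 must be narrowed to "hard". The conclusion about running time is unchanged, as are the completeness results for the trimmed mean, concave quadratics and bilinear problems.

## References

1. A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.*, 195, 2022.
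2. I. Anagnostides, I. Panageas, and J. Yan. The complexity of Nash equilibrium in network congestion and coordination games. arXiv:2609.33225, 2026.
3. M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. Preprint, 2026.
4. C. Daskalakis and C. Papadimitriou. Continuous local search. *SODA*, 2011.
5. A. Deligkas, M. Fasoulakis, and S. D. Ioannidis. The complexity of KKT points of quadratic programs with polynomially-bounded coefficients. arXiv:2611.03945, 2026.
6. A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: tight inapproximability for PPAD. *J. ACM*, 71, 2024.
7. J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM*, 70, 2023.
8. J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024. arXiv:2311.13738.
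9. G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 10, 1973.
10. P. Hubáček and E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. *SIAM J. Comput.*, 49, 2020.
11. M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM J. Comput.*, 19, 1990.
12. T. van Leeuwen and A. Aravkin. Variable projection for non-smooth problems. arXiv:1601.05011.
13. B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer. Complexity of local search for Euclidean clustering problems. *ISAAC*, 2024.
14. J. J. Moré and S. A. Vavasis. On the solution of concave knapsack problems. *Math. Program.*, 49, 1990.
15. P. J. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.*, 79, 1984.
16. P. J. Rousseeuw and K. Van Driessen. Computing LTS regression for large data sets. *Data Min. Knowl. Discov.*, 12, 2006.
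17. A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 20, 1991.
18. A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. *STOC*, 2008.
19. H. Vollmer. *Introduction to Circuit Complexity*. Springer, 1999.
20. Y. Ye. On the complexity of approximating a KKT point of quadratic programming. *Math. Program.*, 80, 1998.
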